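# Long Chains, Safe Conclusions: Learning Partial Orders from Randomly Sampled, Randomly Flipped Links

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theory of multi-step reasoning models the implications among statements as a partial order and argues that long chains make it hard to learn. We ask which implications can be learned when the training links are sparse and partly wrong. Each ordered pair of $n$ statements is observed independently with probability $p$, and its label is flipped independently at a known rate $\eta<1/2$. Put $\nu=1/(p(1-2\eta)^2)$.

For every partial order of width $w$, we give a polynomial-time learner that, with high probability, asserts no false implication and recovers every implication supported by a chain of length at least $\tilde O(\min\{\nu w,\sqrt{\nu n}\})$. A second estimator mislabels only $\tilde O(\nu wn)$ pairs. Nothing is assumed about height, rank or margin. Both results come from a denoising theorem for arbitrary Boolean matrices: one efficient estimator makes $\tilde O(\nu n)$ errors on every nested family of rows, whatever the other rows contain.

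With unlimited computation, the required chain length is $\nu$ up to logarithms. At substantial noise, a planted-clique reduction and a lower bound for low-degree polynomials give evidence that our larger threshold is unavoidable for efficient learners.

## 1 Introduction

A language model (LM) sees only a small fraction of the valid inferences among statements, and some of what it sees is wrong. It is nevertheless expected to connect a premise to a distant conclusion. Anonymous (2026) formalize this task through an *inference graph*, a partial order on statements. They study a learner that truncates the singular value decomposition (SVD) of the observed links. Assuming that a fixed-rank truncation of the true adjacency matrix already represents the graph, they relate its errors to a margin, and they attribute failures of reasoning to long chains.

This leaves the underlying question open. Is a long chain an obstacle to learning, or only to a particular learner? For a total order, the theory of noisy sorting gives an answer. An inference graph, however, contains many interlocking chains, and the learner is not told which statements belong together. Following observed links does not solve the problem, because one false link can create many false conclusions.

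In this paper, we answer the question for all partial orders under uniform sampling and random label noise. Long chains turn out to help: every implication with a sufficiently long supporting chain can be learned efficiently, without accepting a single false one. The required length is governed by the noise and the width, and does not grow with the height.

We make three contributions, all in this observation model:

1. We prove that a polynomial-time estimator learns every nested family of rows of any Boolean matrix at the minimax rate for a single such family, up to logarithms. The closest earlier guarantees require the whole matrix to be one nested family.

2. We deduce error bounds for arbitrary inference graphs, together with a two-step decision rule that certifies all sufficiently deep implications. Its intermediate steps are discovered from the data.

3. We determine the statistical threshold for this task up to logarithms. We also match the efficient threshold by a planted-clique reduction at one constant noise level, and by a low-degree lower bound for flip rates of at least $1/4$ and at least polylogarithmic $\nu$.

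Related work is in Appendix A, and the proofs are in Appendices B–E.

## 2 Theoretical Basis for Learning to Reason

Throughout, $n\ge2$ and $L=\lceil\log_2(8n)\rceil$. The notation $\tilde O$ hides a universal power of $L$. "With high probability" means with probability at least $1-n^{-10}$. Running times count arithmetic operations and SVDs.

### 2.1 Inference Graphs under Noisy Observation

An inference graph is a partial order $\preceq$ on a set $V$ of $n$ statements, where $u\preceq v$ means that $u$ supports $v$. Its adjacency matrix is $A_{uv}=\mathbf 1[u\preceq v]$. Its **width** $w$ is the least number of chains that partition $V$. We write $[u,v]=\{z:u\preceq z\preceq v\}$. The **depth** of $(u,v)$ is the largest number of elements in a chain contained in $[u,v]$.

**Definition 1.** *A noisy observation of $A\in\{0,1\}^{n\times n}$ reveals each entry with probability $p>0$ and flips each revealed label with probability $\eta<1/2$, all independently. The learner knows $p$ and $\eta$ and cannot request another label. The **noise scale** is*
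$$\nu=\frac1{p\beta^2},\qquad \beta=1-2\eta .$$

Roughly $\nu$ entries carry one reliable bit. In the notation of Anonymous (2026), $\nu=n\sigma^2/\beta^2$.

**Definition 2.** *A set of ordered pairs is **$t$-reliable** if each of its pairs satisfies $u\preceq v$, and it contains every pair of depth at least $t$.*

Reliability is a statement about all pairs at once. It permits no hallucinated edge, and only shallow edges may be missed.

### 2.2 How Well Can a Hidden Chain Be Learned?

A family of rows is **nested** if their supports are totally ordered by inclusion, with equal rows allowed. By transitivity, every chain of an inference graph indexes a nested family of rows and a nested family of columns.

**Theorem 1.** *There is a polynomial-time algorithm that, given a noisy observation of any $A\in\{0,1\}^{n\times n}$, returns a Boolean matrix $\hat A$ with the following property. With high probability, simultaneously for every nested family $C$ of rows,*
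$$\sum_{x\in C}\|\hat A_x-A_x\|_1\le\tilde O(\nu n).$$

The algorithm knows neither $C$, nor its order, nor the order in which its columns switch on. There may be exponentially many nested families, and the remaining rows are arbitrary. On a chain with $t$ elements, the average row has only $\tilde O(\nu n/t)$ errors, so the guarantee per statement improves with the length of the chain.

### 2.3 Which Conclusions Can Be Trusted?

**Theorem 2.** *There are polynomial-time algorithms that, given a noisy observation of any inference graph of unknown width $w$, return the following with high probability:*

1. *a Boolean matrix that differs from $A$ in $\tilde O(\nu wn)$ entries;*
2. *a $t$-reliable set of pairs, where*
$$t=\tilde O\big(\min\{\nu w,\ \sqrt{\nu n}\}\big).$$

To read these bounds as sample sizes, fix $\eta$ and let $b=pn^2$ be the expected number of labels. Part 1 gives an error fraction of $\tilde O(nw/b)$, at any height. Part 2 certifies all implications of depth at least $\tilde O(n\sqrt{n/b})$, at any width. The second guarantee holds even if much of the graph is a random bipartite relation that cannot be learned at all.

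The decision rule in part 2 has two steps, $u\to F\to v$. Here $F$ is a learned set of intermediate statements. We accept $(u,v)$ if $u$ supports most of $F$ and most of $F$ supports $v$. Two majorities must intersect, so the conclusion is valid even when we cannot identify a particular valid intermediate statement.

## 3 The Learning Framework

The learner has three components. It turns the observation into accurate linear measurements, repeatedly repairs an estimate of each row, and builds intermediate sets from the repaired rows.

### 3.1 Measurements

**Lemma 1.** *Suppose that at most $N_0\ge n$ queries are made in $T_0$ rounds, each round depending on earlier answers. For a known $\lambda=\nu(2T_0\log_2 N_0)^{O(1)}\ge1$, one noisy observation suffices to answer all queries of the following forms, except with probability $n^{-11}$. Each answer takes time polynomial in the query size, $n$, $T_0$ and $\log N_0$.*

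- *(Q1) Given a matrix $Q$ and the index of a row or column $a$ of $A$, estimate $Qa$ with Euclidean error at most $\sqrt\lambda\,\|Q\|_{\mathrm F}$.*
- *(Q2) Given $G,M\subseteq V$, estimate the submatrix $A[G,M]$ with operator-norm error at most*
$$\tau(G,M)=\sqrt{\lambda(|G|+|M|+\lambda)}.$$

Our efficient algorithms have $T_0=L^{O(1)}$ and $N_0=n^{O(1)}$, regardless of $\lambda$. Hence $\lambda=\tilde O(\nu)$. Once the answers are correct, their analysis is deterministic. This is why Theorem 1 needs no union bound over chains.

### 3.2 Iterative Repair

Set
$$\alpha=\frac1{4L},\qquad\delta=\frac{\alpha^4}{16}.$$
The procedure REPAIR works on $A[S,S]$ for a given $S\subseteq V$. It maintains $X\in[0,1]^{S\times S}$, initially zero. Let $B_x$ be the rounding of row $X_x$, and let $b_x$ be its number of ones.

We will look for errors shared by many rows. An ordinary SVD could be dominated by unrelated rows with large errors. The next lemma removes their influence.

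**Lemma 2.** *Given $X$, sets $G,M\subseteq S$ and $\rho>0$, put $R=(A-X)[G,M]$ and $G_0=\{x\in G:\|R_x\|^2\le\rho\}$. From $O(L)$ rounds of correct measurements, one can compute an orthogonal projection $P$ on $\mathbb R^M$ with*
$$\lambda\operatorname{rank}P\le\delta\rho,\qquad \|R_{G_0}(I-P)\|_{\mathrm{op}}\le \frac{8L}{\sqrt\delta}\,\tau(G,M).$$

In each iteration, row $x$ receives three kinds of candidates.

**(I) Rounding:** the vector $B_x$.

**(II) Averaging:** the vectors $(X_x+X_z)/2$ for all $z\in S$, including $z=x$.

**(III) Local correction:** one vector for each choice of

- a scale $\rho\in\{1,2,4,\dots,2^{L-1}\}$;
- a set $G\ni x$ of the form $\{z:a\le b_z\le a'\}$;
- a set $M=\{y:f'(y)-f(y)\ge\alpha\}$, where each of $f,f'$ is a row of $X$, the zero vector or the all-ones vector.

For this choice, compute $P$ by Lemma 2. Estimate $PR_x$ by (Q1) and project the estimate onto the range of $P$. Add it to $X_x$ on the coordinates $M$, and clip the result to $[0,1]$.

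There are polynomially many candidates. The **gain** of a candidate $f$ is
$$g(f)=\|A_x-X_x\|^2-\|A_x-f\|^2=2\langle A_x,f-X_x\rangle+\|X_x\|^2-\|f\|^2 .$$
One query (Q1) estimates it within $2\sqrt\lambda\|f-X_x\|$. Each row selects the candidate that maximizes the estimated gain minus this radius, and all rows are updated together. After $\lceil2L/\delta\rceil$ iterations, REPAIR returns the rounding of $X$.

**Proposition 1.** *There is a known $\Lambda=\lambda L^{O(1)}\ge\lambda$ such that, with correct measurements, REPAIR makes at most $\Lambda|S|$ errors on each nested family of rows of $A[S,S]$.*

The idea is that a missing entry stays true further along a nested family, so the error persists until the estimate itself changes. The difference between two current estimates therefore locates a set of columns on which many rows share an error. These sets have small total size, because each true column switches only once.

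### 3.3 Witnesses and Localization

**Definition 3.** *A set $F$ is a **witness** for $(u,v)$ if $|F|\ge100\lambda$ and $|F\cap[u,v]|\ge0.9|F|$. A family of sets **covers depth $t$** if it contains a witness for every pair of depth at least $t$.*

We discard all sets smaller than $100\lambda$. For the others, (Q1) gives scores $q_F(u)$ and $k_F(v)$ such that
$$\left|q_F(u)-\frac{|\{z\in F:u\preceq z\}|}{|F|}\right|\le0.1,\qquad
\left|k_F(v)-\frac{|\{z\in F:z\preceq v\}|}{|F|}\right|\le0.1. \tag{1}$$
Given a family $\mathcal F$, the decision rule is
$$\text{accept }(u,v)\iff \min\{q_F(u),k_F(v)\}\ge0.7\ \text{ for some }F\in\mathcal F. \tag{2}$$

**Extraction.** To extract sets from $S$, run REPAIR on $A[S,S]$ and on its transpose. This gives estimates $U_x$ of $\{z\in S:x\preceq z\}$ and $W_y$ of $\{z\in S:z\preceq y\}$. Add all intersections $U_x\cap W_y$ to $\mathcal F$.

**Localization.** For each pair $(u,v)$, form $S(u,v)$ by deleting from $V$ every $z$ for which some $F\in\mathcal F$ satisfies
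$$q_F(z)-q_F(u)>0.2\quad\text{or}\quad k_F(z)-k_F(v)>0.2. \tag{3}$$

We first extract from $V$. We then repeat $L$ times: localize every pair, and extract from all the resulting sets. Finally, we apply (2). Witnesses for long chains eliminate irrelevant statements, which exposes shorter chains in the next stage.

## 4 Optimality

We consider two questions. What could be achieved with unlimited computation? Is the dependence on width necessary for an efficient learner?

### 4.1 Statistical Limits

**Theorem 3.** *In the model of Definition 1:*

1. *With unlimited computation, one can output an $\tilde O(\nu)$-reliable set with high probability, for every inference graph.*
2. *If $2\le t\le\min\{n,\nu/16\}$, no learner is $t$-reliable with probability $0.9$ on every total order.*
3. *If $8\le\nu\le n$, every estimator makes $\Omega(\nu n)$ expected errors on some nested family of rows of some Boolean matrix.*

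Thus Theorem 1 is minimax optimal up to logarithms, and the statistical threshold for reliability does not depend on the width.

### 4.2 Computational Limits

For integers $w,t\ge1$ with $wt\le n$, define a random order on $\{1,\dots,n\}$ as follows. Form $\lfloor n/(wt)\rfloor$ consecutive blocks of size $wt$, each entirely below the next. Put any remaining elements in a chain on top. Color the elements independently and uniformly with $w$ colors. Within a block, let $u\preceq v$ if $u\le v$ and their colors agree. The width is at most $w$.

An estimator has **degree $D$** if, for each pattern of revealed entries, it is a polynomial of degree at most $D$ in the labels.

**Theorem 4.**

1. *Let $p=1$, $\eta=1/3$ and $2\le t\le n$. Suppose a polynomial-time learner is $t$-reliable with probability $0.9$ on every inference graph. Then a polynomial-time test distinguishes $G(n,1/2)$ from the same graph with a planted $t$-clique, with success probability $0.9$ in each case.*
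2. *Let $\eta\ge1/4$, $c_D=64(D+1)^6\le\nu$, $w\ge4$, $wt\le n$ and $t\le\nu w/c_D$. In the random order above, for any $u<v$ in one block, every degree-$D$ estimator $f$ satisfies*
$$\mathbb E(f-A_{uv})^2\ge\frac1w-\frac2{w^2}.$$

Under the planted clique conjecture, part 1 rules out $t=n^{1/2-\varepsilon}$ at this noise level.

The bound in part 2 is close to the error $1/w-1/w^2$ of a constant prediction. When the first and last elements of a block are related, their depth is at least $t/2$ with probability $1-e^{-\Omega(t)}$. A learner that is $(t/2)$-reliable with high probability therefore has error $o(1/w)$ on this pair as $t$ grows, which degree $D$ cannot achieve.

We may apply the construction with $\min\{w,\lfloor\sqrt{nc_D/\nu}\rfloor\}$ colors. For polylogarithmic $D$, $\eta\ge1/4$, $c_D\le\nu\le n$ and $w\ge4$, this matches the depth in Theorem 2 up to logarithms. Summing part 2 over pairs gives squared error $\Omega(nt)$, which also matches the bound $\nu wn$ when $w\le\sqrt{n/\nu}$. Low-degree bounds are evidence of hardness; they do not cover all efficient algorithms.

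## 5 Conclusion

Under uniform sampling and random flips at a known rate, transitivity alone makes every sufficiently deep implication efficiently learnable, with no false conclusions. Height does not obstruct learning, and the effect of width on reliability appears to be computational. The results concern the inference-graph model: we do not show that gradient training finds our learner. We have not optimized its running time or its logarithmic factors.

## A Related Work

**Embeddings of Inference Graphs:** We take the model and the question from Anonymous (2026). Gokhale et al. (2026) study the dimension needed to represent a known reachability relation. We do not use the margin bound $O(\sqrt{m/h})$ that Anonymous state for dimension $m$ and height $h$, and it does not hold as stated. The matrix $Q$ in its proof is not orthogonal, and the $O(\log^3h)$ approximate rank of the triangular matrix (Alon et al., 2013) gives a chain constant normalized margin in that dimension.

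**Noisy Sorting:** Braverman and Mossel (2008) treat total orders with persistent noise. Mao et al. (2018) obtain the minimax rate under partial observation, and a nearly optimal efficient algorithm for sampling with replacement. The closest result to Theorem 1 is that of Graf et al. (2024). For Boolean matrices, it gives $\tilde O(\nu n)$ errors when *all* rows are nested. They also handle level sets of real matrices, which we do not. Restricting groups of rows to informative columns is an idea from that work, Liu and Moitra (2020), and Pilliat et al. (2024). Those algorithms refine one global ranking, which need not exist here. Daskalakis et al. (2011) sort partial orders using exact, adaptive queries.

**Planted and Semi-Random Structure:** Kunisky et al. (2024) find recovery thresholds corresponding to $\nu$ and $\sqrt{\nu n}$ for one ranked community in a random directed graph. We obtain these scales inside an arbitrary partial order. Generating candidates despite many irrelevant rows follows the approach of list-decodable learning (Charikar et al., 2017), and Lemma 2 is related to the subspace filtering of Diakonikolas et al. (2021). In semi-random planted clique (Buhai et al., 2023), the adversary can alter the observed graph. Ours chooses the whole signal, but does so before the noise is drawn.

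**Tools:** Lemma 1 adapts the cloning of Bernoulli observations (Brennan et al., 2019) and the median method of Nemirovski and Yudin (1983). Theorem 4 uses standard techniques. Its second part applies the method of Schramm and Wein (2022), as Luo and Gao (2024) did for block models.

## B Proof of Lemma 1

**Independent copies.** Encode a true entry by $s\in\{\pm1\}$ and its observation by $O\in\{0,\pm1\}$, where $0$ means unrevealed. For $T\ge2$, we simulate $T$ independent observations with parameters $p'=p/T$ and $\beta'=\beta/T$.

Let $\mu_s$ be their desired law on $\{0,\pm1\}^T$. Put $\mu=(\mu_++\mu_-)/2$ and $\theta=(\mu_+-\mu_-)/(2\mu)$. Then $\mu$ is even, $\theta$ is odd, and
$$|\theta(z)|=\Big|\tanh\Big(\operatorname{artanh}(\beta')\sum_jz_j\Big)\Big|\le T\beta'=\beta .$$
Also $q:=\mu(z\ne0)\le p$.

If $O=0$, output zero. Otherwise, output zero with probability $1-q/p$. In the remaining case, draw $z$ from $\mu$ conditioned on $z\ne0$. Output $z$ with probability $(1+O\theta(z)/\beta)/2$, and $-z$ otherwise. Given $O\neq0$, a nonzero $z$ is output with probability $\mu(z)(1+O\theta(z)/\beta)/p$. Since $\mathbb E[O\mid O\ne0]=s\beta$, its overall probability is $\mu(z)(1+s\theta(z))=\mu_s(z)$, as required.

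Apply this to every entry, and replace each simulated symbol $z_j$ by $(1+z_j/(p'\beta'))/2$. We obtain $T$ independent matrices $Y$ with independent entries and
$$\mathbb EY=A,\qquad \operatorname{Var}Y_{xy}\le T^3\nu/4,\qquad |Y_{xy}-A_{xy}|\le T^2\nu. \tag{4}$$
Allocate $\lceil C\log N_0\rceil$ fresh copies to each round, and keep one spare copy. Set $\lambda=C'T^3\nu\log N_0$, for large constants $C,C'$. The queries of a round are independent of its copies.

**Answers.** For (Q2), return $Y[G,M]$. By (4) and the rectangular matrix Bernstein inequality (Tropp, 2012), its error is
$$O\Big(\sqrt{T^3\nu(|G|+|M|)\log N_0}+T^2\nu\log N_0\Big)\le\tau(G,M),$$
except with probability $N_0^{-12}$.

For (Q1), put $r=\sqrt{T^3\nu}\|Q\|_{\mathrm F}$. By Markov's inequality, each copy estimates $Qa$ within $r$ with probability at least $3/4$. More than half of the copies do so, except with probability $N_0^{-12}$. Return an estimate that is within $2r$ of more than half of the estimates. One exists, and any such estimate is within $3r\le\sqrt\lambda\|Q\|_{\mathrm F}$ of $Qa$. A union bound finishes the proof. ∎

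## C Proof of Theorem 1

In Appendices C and D, we assume that all measurements are correct.

### C.1 Proof of Lemma 2

Put $\tau=\tau(G,M)$ and $\gamma=4/\sqrt\delta$. By (Q2), obtain $Z$ with $\|Z-R\|_{\mathrm{op}}\le\tau$. Start with $P_0=I$.

Given $P_j$ of rank $r_j$, estimate each $P_jR_x$ within $\sqrt{\lambda r_j}$ by (Q1). Let $H_j$ consist of the rows whose estimate has norm at most $\sqrt\rho+\sqrt{\lambda r_j}$. Then $G_0\subseteq H_j$, and
$$\|P_jR_x\|^2\le2\rho+8\lambda r_j\qquad(x\in H_j).$$
Let $P_{j+1}$ project onto the right singular vectors of $Z_{H_j}P_j$ with singular value above $(\gamma+1)\tau$. Its range lies in that of $P_j$.

By Weyl's inequality, $R_{H_j}P_j$ has at least $r_{j+1}$ singular values above $\gamma\tau$. Comparing with its Frobenius norm gives
$$r_{j+1}\gamma^2\tau^2\le|G|(2\rho+8\lambda r_j).$$
Since $\tau^2\ge\lambda|G|$, we get $r_{j+1}\le\delta\rho/(8\lambda)+r_j/2$. Hence $r_L\le\delta\rho/(4\lambda)+1/8$. As $r_L$ is an integer, $\lambda r_L\le\delta\rho$.

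Finally,
$$\|R_{G_0}(P_j-P_{j+1})\|_{\mathrm{op}}\le\|Z_{H_j}(P_j-P_{j+1})\|_{\mathrm{op}}+\tau\le(\gamma+2)\tau\le2\gamma\tau .$$
Summing over $j<L$ proves the lemma with $P=P_L$. ∎

### C.2 Few Nested Rows Can Be Stuck

Write $m=|S|$, and let $A$ denote $A[S,S]$. Fix an iteration. Let $d_x$ be the number of ones in $A_x$, and put $e_x=\|A_x-X_x\|^2$. Each wrongly rounded entry contributes at least $1/4$ to $e_x$, so
$$|b_x-d_x|\le\|B_x-A_x\|_1\le4e_x. \tag{5}$$
Let $g_x$ be the largest gain among the candidates of row $x$. Call $x$ **stuck** if $g_x\le\delta e_x$.

A correction of type (III) lies in the range of $P$ and is within $\sqrt{\lambda\operatorname{rank}P}\le\sqrt{\delta\rho}$ of $PR_x$. Clipping cannot increase the error. By Pythagoras' theorem,
$$g_x\ge\|PR_x\|^2-\delta\rho. \tag{6}$$

**Lemma 3.** *Let $\rho\ge\lambda$ be one of the scales in (III). If $N$ nested rows are all stuck and have $\rho/2<e_x\le\rho$, then $N\rho\le\lambda mL^{O(1)}$.*

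*Proof.* Each of these rows has $g_x\le\delta\rho$.

**Step 1: Rounding.** Candidate (I) shows that $\|A_x-B_x\|^2\ge e_x-\delta\rho\ge\rho/4$. Thus each row has either at least $\rho/8$ entries with $A_x(y)=1$ and $X_x(y)\le1/2$, or at least $\rho/8$ entries with $A_x(y)=0$ and $X_x(y)\ge1/2$.

The two cases are exchanged by replacing $(A,X,b_x)$ with $(1-A,1-X,m-b_x)$. This preserves the available sets $G$ and $M$, and only changes the sign of $R$. After discarding at most half of the rows, we may therefore assume the first case for all of them. Relabel the remaining rows so that $A_1\le\dots\le A_N$ entrywise. The sets
$$K_i=\{y:A_i(y)=1,\ X_i(y)\le1/2\}$$
have size at least $\rho/8$. For $i>N$, introduce artificial rows $A_i=X_i=\mathbf 1$, and assign them the value $d_i=2m$.

**Step 2: Averaging.** We claim that, for all $i,j$,
$$\|X_i-X_j\|^2\le4\delta\rho+2|d_i-d_j|. \tag{7}$$
This is immediate if either row is artificial. Otherwise, assume $e_i\ge e_j$. By nestedness, $A_i$ and $A_j$ differ in exactly $|d_i-d_j|$ entries, so $\|A_i-X_j\|^2\le e_j+|d_i-d_j|$. The parallelogram identity gives
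$$\Big\|A_i-\frac{X_i+X_j}2\Big\|^2\le e_i+\frac{|d_i-d_j|}2-\frac{\|X_i-X_j\|^2}4 .$$
This candidate gains at most $\delta\rho$, which proves (7).

**Step 3: Locating a shared error.** Fix $i\le N$ and $y\in K_i$. For powers of two $\ell$, put
$$\psi_y(\ell)=\frac1\ell\sum_{k=i}^{i+\ell-1}(1-X_k(y)).$$
We have $\psi_y(1)\ge1/2$ and $\psi_y(2^L)\le1/8$. Consider the doublings up to the first time that $\psi_y$ falls below $1/4$. One of them, at some $\ell<2^L$, satisfies
$$\psi_y(\ell)\ge1/4,\qquad\psi_y(\ell)-\psi_y(2\ell)\ge\alpha .$$
The second inequality says that $X_{k+\ell}(y)-X_k(y)$ has average at least $2\alpha$ over $i\le k<i+\ell$. These differences are at most $1$, so at least an $\alpha$ fraction of them are at least $\alpha$.

One value $\ell=\ell(i)$ serves at least $|K_i|/L$ columns. Put $\mathcal I=\{i,\dots,i+\ell-1\}$. Averaging over $\mathcal I$, we find $s\in\mathcal I$ and a set $J\subseteq K_i$ with
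$$J\subseteq M:=\{y:X_{s+\ell}(y)-X_s(y)\ge\alpha\},\qquad |J|\ge\frac{\alpha\rho}{8L}=\frac{\alpha^2\rho}2,$$
and $\psi_y(\ell)\ge1/4$ for all $y\in J$. By nestedness, $A_k(y)=1$ for $k\ge i$ and $y\in J$. Therefore
$$\sum_{k\in\mathcal I}\sum_{y\in J}(A_k(y)-X_k(y))\ge\frac{\ell|J|}4. \tag{8}$$

Let $\Delta=d_{i+2\ell}-d_i$. By (7),
$$8\delta\rho=\alpha^4\rho/2\le\alpha^2|M|\le4\delta\rho+2\Delta .$$
It follows that
$$\Delta\ge2\delta\rho,\qquad |M|\le4\Delta/\alpha^2. \tag{9}$$

**Step 4: Local correction.** Take
$$G=\{z\in S:d_i-4\rho\le b_z\le d_{i+2\ell}+4\rho\}.$$
The algorithm tries the triple $(\rho,G,M)$. Let $P$ be its projection. By (5), the real rows of $\mathcal I$ lie in $G$, and hence in $G_0$. By (6), they satisfy $\|PR_k\|^2\le2\delta\rho$. Artificial rows contribute nothing to (8).

Splitting $R$ as $RP+R(I-P)$ in (8) and using Lemma 2, we get
$$\frac{\ell|J|}4\le\ell\sqrt{2\delta\rho|J|}+\frac{8L}{\sqrt\delta}\,\tau(G,M)\sqrt{\ell|J|}.$$
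Since $\alpha\le1/4$, we have $|J|\ge128\delta\rho$. The first term on the right is thus at most $\ell|J|/8$. We conclude that $\ell|J|\le(64L)^2\tau(G,M)^2/\delta$, and so
$$\ell\rho\le\lambda L^{O(1)}(|G|+|M|+\lambda). \tag{10}$$

**Step 5: Summing along the family.** Put $i_1=1$ and $i_{j+1}=i_j+2\ell(i_j)$, stopping once the index exceeds $N$. Then $\sum_j\ell(i_j)\ge N/2$. Let $G_j,M_j$ be the sets associated with $i_j$.

The intervals $[d_{i_j},d_{i_{j+1}}]$ lie in $[0,2m]$ and have disjoint interiors. By (9), each has length at least $2\delta\rho$. This has three consequences:

- There are at most $m/(\delta\rho)$ intervals, so $\sum_j\lambda\le m/\delta$.
- By (9), $\sum_j|M_j|\le8m/\alpha^2$.
- Each number $b_z$ is within $4\rho$ of at most $4/\delta+2$ intervals, so $\sum_j|G_j|\le6m/\delta$.

Summing (10) over $j$ proves the lemma. ∎

### C.3 Proof of Proposition 1 and Theorem 1

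The selection score of a candidate $f$ lies between $g(f)-4\sqrt\lambda\|f-X_x\|$ and $g(f)$. The current row is a candidate, so $e_x$ never increases. The best candidate has nonnegative gain, so it is within $2\sqrt{e_x}$ of $X_x$. The selected candidate therefore gains at least $g_x-8\sqrt{\lambda e_x}$.

Put $e_*=256\lambda/\delta^2$. If $e_x\ge e_*$ and $x$ is not stuck, its error shrinks by a factor of $1-\delta/2$ or better. Initially $e_x\le m$. After $\lceil2L/\delta\rceil$ iterations, each row thus either has error below $e_*$, or was stuck in some iteration with error at least $e_*$.

Fix any nested family. Its rows of the first kind have total error at most $me_*$. Group the others by an iteration in which they were stuck and by their error scale $\rho$ at that time. There are $L^{O(1)}$ groups. Each group is nested, and errors never increase, so Lemma 3 bounds its final total error by $\lambda mL^{O(1)}$. By (5), rounding costs a factor of at most four. This proves Proposition 1.

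The procedure uses $O(L^2/\delta)$ rounds and polynomially many queries. Taking $S=V$ and applying Lemma 1 proves Theorem 1. ∎

## D Proof of Theorem 2

Part 1 follows by summing Theorem 1 over a partition into $w$ chains. Part 2 uses three lemmas.

**Lemma 4.** *If $\mathcal F$ covers depth $t$, the pairs accepted by (2) form a $t$-reliable set.*

*Proof.* If $u\not\preceq v$, the two subsets of $F$ counted in (1) are disjoint. One contains at most half of $F$, so the smaller score is at most $0.6$. If $F$ is a witness for $(u,v)$, both scores are at least $0.8$. ∎

**Lemma 5.** *Suppose that $S\cap[u,v]$ contains a chain of $3k$ elements, where $k\ge1$ and $k^2\ge40\Lambda|S|$. Then extraction from $S$ produces a witness for $(u,v)$.*

*Proof.* By Proposition 1, some $x$ among the first $k$ elements has at most $\Lambda|S|/k\le k/40$ errors in $U_x$. The same holds for $W_y$, for some $y$ among the last $k$ elements.

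Thus $F=U_x\cap W_y$ differs from $S\cap[x,y]$ in at most $k/20$ elements. The latter set lies in $[u,v]$ and has at least $k$ elements. Hence $|F|\ge0.95k$, and at most a $1/19$ fraction of $F$ lies outside $[u,v]$. Finally, $|S|\ge3k$ implies $k\ge120\Lambda$, so $|F|\ge100\lambda$. ∎

**Lemma 6.** *We always have $[u,v]\subseteq S(u,v)$. If $\mathcal F$ covers depth $t$ and $(u,v)$ has depth at most $t$, then $|S(u,v)|\le3wt$.*

*Proof.* If $u\preceq z\preceq v$, then everything above $z$ is above $u$, and everything below $z$ is below $v$. By (1), neither inequality in (3) holds.

Now take one chain $z_1\prec z_2\prec\cdots$ from a partition into $w$ chains. Its elements that are not above $u$ form a prefix $z_1,\dots,z_a$. If $j\le a-t+1$, then $(z_j,z_a)$ has a witness $F\in\mathcal F$. Every element of $[z_j,z_a]$ is above $z_j$. None is above $u$, since $u\not\preceq z_a$. Therefore $q_F(z_j)\ge0.8$ and $q_F(u)\le0.2$, and $z_j$ is deleted.

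So fewer than $t$ elements of this prefix survive. Symmetrically, fewer than $t$ elements survive from the suffix that is not below $v$. The rest of the chain lies in $[u,v]$ and has at most $t$ elements. Sum over the $w$ chains. ∎

By Lemma 5, the first extraction covers depth $3\lceil\sqrt{40\Lambda n}\rceil$. Depth $n+1$ is covered vacuously.

Suppose that the current family covers an integer depth $t\ge5184\Lambda w$. Put
$$t'=3\lceil\sqrt{120\Lambda wt}\rceil\le36\sqrt{\Lambda wt}\le t/2 .$$
Take any pair of depth at least $t'$, and a longest chain in its interval. Let $u$ and $v$ be the first and the $t'$-th elements of this chain. Then $(u,v)$ has depth exactly $t'$, since otherwise the chain could be lengthened.

By Lemma 6, $S(u,v)$ contains $[u,v]$ and has at most $3wt$ elements. Lemma 5 produces a witness for $(u,v)$, which is also a witness for the original pair. The next family therefore covers depth $t'$.

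Sets are never removed from $\mathcal F$. After $L$ stages, it covers depth $O(\min\{\Lambda w,\sqrt{\Lambda n}\})$. Each stage adds at most $n^4$ sets and runs its calls to REPAIR in parallel. There are $L^{O(1)}$ rounds and $n^{O(1)}$ queries in total, so $\Lambda=\tilde O(\nu)$. Lemma 4 completes the proof. ∎

## E Proofs of Theorems 3 and 4

### E.1 Proof of Theorem 3

**Part 1.** Use Lemma 1 with one round and $N_0=n^{O(L)}$, so that $\lambda=\tilde O(\nu)$. Let $k=\lceil C\lambda\rceil$ for a large constant $C$. If $50k>n$, the empty set is $50k$-reliable.

Otherwise, let $Y$ be the spare copy from Appendix B. By (4) and Bernstein's inequality, the averages of $Y$ and $A$ on a fixed $k\times k$ submatrix differ by more than $0.05$ with probability at most $2\exp(-\Omega(k^2L/\lambda))$. There are at most $n^{2k}$ such submatrices. For large $C$, none has such a deviation, except with probability $n^{-11}$.

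By exhaustive search, find a Boolean matrix $A'$ whose $k\times k$ averages are all within $0.05$ of those of $Y$. They are then within $0.1$ of those of $A$. For all multisets $X_0,Z_0$ of $\lceil C''L\rceil$ statements, with $C''$ a large constant, list the set
$$F=\{z:\operatorname{avg}_{x\in X_0}A'_{xz}\ge1/2,\ \operatorname{avg}_{y\in Z_0}A'_{zy}\ge1/2\}.$$
We show that these $n^{O(L)}$ sets cover depth $50k$.

Take a chain of $50k$ elements in $[u,v]$. Let $X$ be its first $k$ elements and $Z$ its last $k$. For each sign, fewer than $k$ statements $z$ have $\pm\operatorname{avg}_{x\in X}(A'_{xz}-A_{xz})>0.1$. The same holds for the averages over $Z$. This gives fewer than $4k$ exceptional statements.

By Hoeffding's inequality, some multisets $X_0$ from $X$ and $Z_0$ from $Z$ reproduce these averages of $A'$ within $0.1$ for every $z$. For this choice, $F$ contains every nonexceptional middle element of the chain, so $|F|\ge44k$. Every nonexceptional element of $F$ is above an element of $X$ and below an element of $Z$, so it lies in $[u,v]$. Hence $F$ is a witness. Score the list by (Q1) and apply Lemma 4.

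**Parts 2 and 3.** The observations of a zero and a one have Hellinger affinity $1-p+p\sqrt{1-\beta^2}\ge1-1/\nu$. If two matrices differ in $k$ entries, their observations therefore have total variation distance at most $\sqrt{2k/\nu}$.

For part 2, take a total order and move its first element $u$ just above its $t$-th element $v$. This changes $2(t-1)$ entries, so the distance is at most $1/2$. A reliable learner must accept $(u,v)$ in the first order and reject it in the second. Doing each with probability $0.9$ requires distance at least $0.8$.

For part 3, let $k=\lfloor\nu/8\rfloor$ rows equal one uniformly random vector, and let the other rows be zero. The distance bound shows that each of these $kn$ entries is estimated wrongly with probability at least $1/4$. ∎

### E.2 Proof of Theorem 4

**Part 1.** Given a graph on $\{1,\dots,n\}$, retain each edge independently with probability $2/3$. For $x<y$, label $(x,y)$ by the indicator of a retained edge. Fill the lower triangle with independent Bernoulli$(1/3)$ labels, and the diagonal with Bernoulli$(2/3)$ labels.

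Without a planted clique, this is a noisy observation of an antichain. With one, it is a noisy observation of a $t$-element chain together with isolated elements. Report a clique if the learner accepts any pair of distinct elements.

**Part 2.** We use the following bound from the binary observation model of Schramm and Wein (2022, Sections 2.3 and 2.5). Let $\xi$ be a function of a random vector $\pi$ with coordinates in $[a,a']\subset(0,1)$. Observe conditionally independent Bernoulli$(\pi_e)$ labels. Then every polynomial $f$ of degree at most $D$ satisfies
$$(\mathbb Ef\xi)^2\le\mathbb Ef^2\sum_{|H|\le D}\frac{\kappa(\xi,(\pi_e)_{e\in H})^2}{(a(1-a'))^{|H|}},$$
where $H$ ranges over sets of coordinates and $\kappa$ is the joint cumulant.

Apply this conditionally on the revealed entries, with $\xi=A_{uv}$ and $\pi_e=\eta+\beta A_e$. A given set $H$ is revealed with probability $p^{|H|}$. By Cauchy–Schwarz and $\eta\ge1/4$,
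$$(\mathbb Ef\xi)^2\le\mathbb Ef^2\sum_{|H|\le D}\kappa_H^2\,(16/\nu)^{|H|},\qquad\kappa_H=\kappa(\xi,(A_e)_{e\in H}). \tag{11}$$

The empty set contributes $w^{-2}$. A joint cumulant vanishes if its variables split into two independent nonempty groups. We may thus regard a nonempty $H$ as a graph inside the block of $u$ and $v$. If $H$ does not connect $u$ to $v$, a uniform cyclic shift of the colors on the component of $u$ shows that $\xi$ is independent of $(A_e)_{e\in H}$. A component containing neither $u$ nor $v$ also forces $\kappa_H=0$. So only connected graphs containing both $u$ and $v$ contribute.

Suppose that such an $H$ has $d$ edges and $r$ vertices, so that $2\le r\le d+1$. A product of color-equality indicators has expectation $w^{-j}$, where $j$ is the size of a spanning forest of its edges. In the moment–cumulant formula, the forests of the parts of any partition have at least $r-1$ edges in total. The absolute values of the coefficients sum to at most $(d+1)^{d+1}$. Hence
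$$|\kappa_H|\le(D+1)^{2d}w^{-(r-1)}.$$
There are at most $(wt)^{r-2}(D+1)^{2d}$ such graphs. Since $\max\{1,t/w\}\le\nu/c_D$, the sum in (11) is at most
$$\frac1{w^2}\left(1+\sum_{d=1}^D\sum_{r=2}^{d+1}\Big(\frac tw\Big)^{r-2}\Big(\frac{c_D}{4\nu}\Big)^d\right)\le\frac1{w^2}\Big(1+\sum_{d\ge1}d\,4^{-d}\Big)\le\frac2{w^2}.$$
Together with $\mathbb E\xi^2=1/w$, this gives $\mathbb E(f-\xi)^2\ge1/w-2/w^2$. ∎
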